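# Approximation Algorithms for Directed Steiner Problems of Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a directed graph *$\alpha$-asymmetric* if every arc has a reverse arc of at most $\alpha$ times its cost. Ignoring directions gives $O(\alpha)$-approximations for the Directed Steiner tree problem and the Directed Generalized Steiner network problem. We ask how their approximability really depends on $\alpha$, and find that the two answers are exponentially far apart.

For Directed Steiner tree and every fixed $\alpha\ge3$, we give a deterministic polynomial time algorithm with ratio $\ln\alpha+O(\sqrt{\ln\alpha})$, independent of the number of terminals. The degree of the polynomial depends on $\alpha$. For large $\alpha$, a ratio of $\ln\alpha-O(\ln\ln\alpha)$ is NP-hard.

For the generalized problem with $k$ pairs and any $\alpha$, we give randomized algorithms with ratio $O(\sqrt\alpha\,k^\epsilon)$ in polynomial time, for fixed $\epsilon>0$, and ratio $\sqrt\alpha\log^{O(1)}k$ in quasi-polynomial time. The exponent of $\alpha$ in the second bound is optimal unless NP has randomized quasi-polynomial time algorithms. For large fixed $\alpha$, every polynomial time algorithm has ratio $\Omega(\sqrt{\alpha/\log\alpha})$ unless $NP\subseteq BPP$.

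## 1 Introduction

An instance of the Directed Steiner tree problem consists of an $n$-vertex digraph with nonnegative arc costs, a root $r$ and a set $X$ of $k$ terminals. We seek a cheapest subgraph in which $r$ reaches every terminal. In the Directed Generalized Steiner network problem, also called Directed Steiner forest, we must instead provide a path from $s_j$ to $t_j$ for each of $k$ given pairs.

The undirected versions have constant factor approximations [1, 5]. The directed versions are much harder. For trees, Charikar et al. [6] obtained ratio $O(k^\epsilon)$ in polynomial time, and the best quasi-polynomial time ratio is $O(\log^2k/\log\log k)$ [14, 15]. Hajiaghayi and Yun [16] recently showed that a deterministic polylogarithmic approximation in polynomial time would imply $FPT=W[1]$, even with unit costs. For the generalized problem, the ratio $O(k^{2/3}\log^{1/3}k)$ of [6] was improved to $O(k^{1/2+\epsilon})$ by Chekuri, Even, Gupta and Segev [7].

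The motivating application in [6] is multicasting over asymmetric links. Such a link can be used in both directions, at different prices. We therefore call a digraph *$\alpha$-asymmetric* if every arc $(u,v)$ has a reverse arc with $c(v,u)\le\alpha\,c(u,v)$. As $\alpha$ grows, these graphs interpolate between symmetric graphs and arbitrary digraphs. How fast do the two problems become hard along the way?

Ramanathan [21] gave an $O(\alpha)$-approximation for trees in 1996. The same ratio follows for both problems by solving the undirected instance and buying each edge in both directions. Later work studied the online problem, where the bounds are essentially linear in $\alpha$ [2], and parameterized algorithms for $\alpha=1$ [8]. We know of no earlier offline ratio that depends only on $\alpha$ and is $o(\alpha)$.

For trees and fixed $\alpha$, we show that the polynomial time threshold is $(1+o(1))\ln\alpha$, assuming $P\ne NP$. The algorithm has ratio $\ln\alpha+O(\sqrt{\ln\alpha})$ and running time $k^{2^{O(\alpha\log\alpha)}}n^{O(1)}$. The main work is a new rounding theorem for the directed component relaxation used in [5]. The same theorem gives a randomized $O(\alpha\log i/i)$-approximation in time $n^{O(i)}$ for $2\le i\le\sqrt\alpha$.

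For the generalized problem, the factor $\sqrt k$ of [7] can be replaced by $\sqrt\alpha$, up to factors polylogarithmic in $k$. We also prove hardness $\Omega(\sqrt{\alpha/\log\alpha})$ under randomized reductions. The upper bound here retains a dependence on $k$, so a gap remains when $\alpha$ is fixed and $k$ is unbounded.

Section 2 contains definitions and basic lemmas. Sections 3 and 4 treat the two problems, and Section 5 lists some consequences.

## 2 Preliminaries

For the algorithms we assume that the graph is connected and pass to its shortest path closure, which is again $\alpha$-asymmetric. We write $OPT$ for the optimum cost and assume $k\ge2$. Running times omit a polynomial factor in the bit length of the costs. Randomized algorithms succeed with constant probability, which repetition amplifies. An *$i$-level tree* has depth at most $i$.

For the tree problem, assume $r\notin X$ and put $R=X\cup\{r\}$. A *cut* is a nonempty subset of $X$.

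**Definition 1** *A* component *$K$ consists of a tail $u_K\in R$, a nonempty set of heads in $X\setminus\{u_K\}$, and a tree of cost $c(K)$ through which the tail reaches the heads. It* enters *a cut $S$ if $S$ contains a head but not the tail. We write $m(K)$ for the least cost of connecting the tail to all the heads using only arcs between members of $R$.*

A family of components is *feasible* if every cut is entered. This is equivalent to $r$ reaching every terminal by steps from tails to heads. A *fractional solution* assigns values $x_K\in[0,1]$ to components so that
$$\sum_{K\text{ enters }S}x_K\ge1\qquad\text{for every cut }S.$$
For an explicit list of components, a cheapest fractional solution can be found in polynomial time, since maximum flows separate the constraints.

**Lemma 1** *Every component satisfies $m(K)\le(1+\alpha)c(K)$.*

**Proof:** A depth first traversal of the tree uses each arc once in each direction. Shortcut it to the heads. ■

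The next lemma adapts the decomposition of Borchers and Du [4].

**Lemma 2** *For every integer $i\ge1$ there is a feasible family in which each component has at most $2^i$ heads and consists of an* entry arc *out of its tail followed by an $i$-level tree. The entry arcs cost at most $\alpha\,OPT/i$ in total, and the trees at most $(1+1/i)OPT$.*

**Proof:** By copying vertices and shortcutting, turn an optimal solution into a full binary tree whose leaves are the members of $R$. Let the leaf $r$ be the left child of the root, attached at cost zero.

For an internal node $v$, let $P_v$ be the path that goes left once and then right until it reaches a leaf $\ell(v)$. These paths are arc disjoint. For a leaf, put $\ell(v)=v$. For some residue $a$, the paths $P_v$ with $v$ at depth $a$ modulo $i$ cost at most $OPT/i$ in total. Split the tree at these nodes into pieces of depth at most $i$.

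Consider a piece with top node $v$. Extend the arc into each of its bottom nodes $w$ so that it ends at $\ell(w)$. Prepend the entry arc $(\ell(v),v)$, which costs at most $\alpha\,c(P_v)$. The tail is $\ell(v)$, and the heads are the leaves $\ell(w)\ne\ell(v)$. The top piece has tail $r$, and induction from the top shows that every tail and every leaf is reached. The cost bounds follow from the choice of $a$. ■

We also use the rounding of Garg, Konjevod and Ravi [13], in its version for bounded depth [23].

**Lemma 3** *Let each node $a$ of an $i$-level tree have a capacity $z_a>0$ no larger than its parent's, and let the root have capacity $z_0$. Keep the root, and keep each child $b$ of a kept node $a$ independently with probability $z_b/z_a$. Then $a$ is kept with probability $z_a/z_0$. If the capacities support a flow of value $\phi$ from the root to a set of nodes, then some node of that set is kept with probability at least $\phi/((i+1)z_0)$.*

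**Proof:** The first claim is immediate. Let $\phi_a$ be the flow ending at $a$, and $\Phi_a\le z_a$ the flow through $a$. Put $W=\sum_{a\text{ kept}}\phi_a/z_a$, so that $E[W]=\phi/z_0$. Grouping pairs of nodes by their lowest common ancestor gives $E[W^2]\le\sum_a\Phi_a^2/(z_az_0)\le(i+1)\phi/z_0$. Now use $\Pr[W>0]\ge E[W]^2/E[W^2]$. ■

## 3 Directed Steiner Tree

We first outline the approach. Lemma 2 is accurate only when $i$ is at least about $\alpha$, so components may have exponentially many heads. A rounding loss logarithmic in the number of heads would merely recover the ratio $O(\alpha)$. We need a loss logarithmic in $m(K)/c(K)$.

The natural algorithm samples each component $\lambda\approx\ln\alpha$ times with probability $x_K$, and finishes with a minimum arborescence on $R$. In undirected graphs, sampled components shrink the remaining spanning tree at a predictable rate [5]. In a digraph, a component may save nothing while its tail can be reached cheaply only through its own heads.

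We therefore follow the dual solution of Edmonds' arborescence algorithm [11]. Buying a component erases the dual weight on all sets that contain one of its heads. Some weight grows back, but only on sets that contain its tail. We consider cheap components first, so that more expensive ones can erase this regrowth. Weight on sets entered by much cheaper components is charged directly to the fractional solution. Finally, a pessimistic estimator [20] replaces the sampling.

**Theorem 1** *Let $x$ be a fractional solution, and put $L=\sum x_Kc(K)$ and $M=\sum x_Km(K)$. For every integer $\lambda\ge2$ and rational $0<\epsilon\le1/16$, a Steiner tree of cost at most*
$$(\lambda+168+3/\epsilon)\,L+4\lambda e^{-(1-\epsilon)\lambda}M$$
*can be found deterministically in time polynomial in $\lambda$ and the size of the input.*

In the proof, all arcs join members of $R$. For a family $F$ of bought components, let $c_F(u,v)=0$ if some member of $F$ has tail $u$ and head $v$. Otherwise let $c_F(u,v)=c(u,v)$. Note that $c_F(u_K,v)\le c(K)$ for every component $K$ and each of its heads $v$.

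**Definition 2** *A* dual forest *is a laminar family of cuts that includes all singletons, with weights $y_S\ge0$. A set $S$ may have a* pointer*, which is an arc entering $S$. We require:*

*(a) For each arc $e$, the sets that $e$ enters have total weight at most $c_F(e)$.*

*(b) If $e$ is the pointer of $S$, then the subsets of $S$ that $e$ enters have total weight exactly $c_F(e)$.*

*(c) The children of each non-singleton set have pointers, which link them in a single cycle.*

Put $Y=\sum y_S$. The *height* $h(S)$ is $y_S$ plus the largest height of a child of $S$, or just $y_S$ for a singleton. To *settle at cap $\theta$*, repeat the following steps while either applies.

- If pointers link some maximal sets in a cycle, add their union, with weight zero and no pointer.
- If a maximal set $S$ has no pointer and $h(S)<\theta$, raise $y_S$ until $h(S)=\theta$ or (a) becomes tight for an arc entering $S$. Such an arc becomes the pointer of $S$.

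This takes $O(k)$ steps and preserves (a)–(c).

A forest settled at cap $\infty$ yields an arborescence on $R$ of $c_F$-cost $Y$, by Edmonds' argument. Indeed, (b), (c) and induction give, for each $S$ and $v\in S$, an arborescence on $S$ rooted at $v$ of cost $\sum_{S'\subseteq S,\,v\notin S'}y_{S'}$. The pointers of the maximal sets have no cycle, so they attach these arborescences to $r$. Together with $F$, we obtain a Steiner tree of cost at most $Y+c(F)$.

To *buy* $K$ in a forest settled at cap $\theta$, add $K$ to $F$ and delete every set that contains a head of $K$. Reinsert each head $v$ as a singleton with weight zero and pointer $(u_K,v)$. Surviving sets keep their weights and pointers, so (a)–(c) still hold. Then settle at cap $\theta$ again.

**Lemma 4** *Every set whose weight is raised while buying $K$ contains $u_K$.*

**Proof:** After the reinsertions, every maximal set has a pointer or has height $\theta$. It therefore suffices to show that the union of every cycle met during settling contains $u_K$. If the cycle includes a newly formed union, this follows by induction. If it includes a reinserted singleton, it contains the tail $u_K$ of that singleton's pointer.

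Otherwise the cycle consists of surviving sets with their old pointers. They were not all maximal before, since the forest was settled. Choose one whose old parent $P$ is minimal under inclusion. Its pointer starts in a child $C$ of $P$. Its predecessor on the cycle is disjoint from it and meets $C$, so the predecessor lies inside $C$. By the minimality of $P$, it equals $C$.

Continuing around the cycle, we find that all children of $P$ survived. But $P$ was deleted, so one of its children contained a head and was deleted too. This is a contradiction. ■

It is convenient to view the dual weight as a continuum. A *point* is a pair $(S,\tau)$ with $h(S)-y_S<\tau\le h(S)$, and $\tau$ is its height. The points have total measure $Y$. A point persists until its set is deleted, and distinct points on a chain of sets have distinct heights.

**Definition 3** *A component $K$ is* big *at $(S,\tau)$ if $c(K)>\tau/4$, and* small *otherwise. The point is* heavy *if the big components entering $S$ have total $x$-value at least $1-\epsilon$.*

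**Lemma 5** *In any dual forest, the heavy points have measure at least $Y/2-L/\epsilon$.*

**Proof:** Link each non-singleton set to one child of greatest height. This partitions the forest into chains, which we call *lines*. If a line $P$ has total weight $|P|$, the heights of its points fill $(0,|P|]$. Suppose the top set of $P$ has a parent $S'$, lying on the line $P'$. We say that $P$ *joins* $P'$ at height $a(P)=h(S')-y_{S'}$. Then $|P|\le a(P)\le|P'|$.

On each line $P$, mark the points of height at least $3|P|/4$. Whenever $P$ joins $P'$, also mark the points of $P'$ with height in $[a(P)-|P|/4,\,a(P)]$. Since $\sum|P|=Y$, the marked measure is at most $Y/2$.

Fix $K$. We claim that the unmarked points $(S,\tau)$ at which $K$ is small and enters $S$ have measure at most $c(K)$.

Take such a point, on a line $P'$, and a head $v\in S$. By (a), the sets that contain $v$ but not $u_K$ have total weight at most $c(K)$. Also $\tau+c(K)\le5\tau/4<|P'|$, because the point is unmarked. Hence some set on $P'$ contains $u_K$. Let $S'$ be the smallest one. The child of $S'$ that contains $u_K$ is the top of a line $P$ joining $P'$, and
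$$a(P)-c(K)\le\tau\le a(P).\tag{1}$$
As the point is unmarked, $|P|/4<a(P)-\tau\le c(K)$. Thus $|P|<4c(K)\le\tau\le|P'|$.

As we go up through the sets containing $u_K$, the weights of their lines never decrease. So $S'$ is the first of these sets whose line has weight at least $4c(K)$. In particular, $S'$, $P$ and $P'$ depend only on $K$, and (1) proves the claim.

At a point that is not heavy, the small components entering its set have $x$-value more than $\epsilon$. Multiplying the claim by $x_K$ and summing, we see that the unmarked points of this kind have measure at most $L/\epsilon$. ■

We can now describe the algorithm. Put $q=e^{-(1-\epsilon)}<0.4$ and fix a rational $\kappa\in[3q^\lambda,4q^\lambda]$. A component has *class* $j$ if $2^{j-1}<c(K)\le2^j$. It receives one *trial* in each of the stages $j-\lambda+1,\dots,j$. Components of cost zero are never big and receive no trials. The cap in stage $t$, and the price of a trial of $K$ in that stage, are
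$$\theta_t=2^{t+\lambda+1},\qquad w(K,t)=c(K)+42\cdot2^t+\kappa\,m(K).$$

The *value* of a heavy point $(S,\tau)$ is the product of $1-x_K$ over all remaining trials of components $K$ that enter $S$. Other points have value zero. Let $Z$ be the integral of the value over all current points.

> 1. Start with $F=\emptyset$ and singletons of weight zero.
> 2. **For** each stage $t$, from the first trial to the last:
>    - Settle at cap $\theta_t$.
>    - **For** each component $K$ with a trial in stage $t$: remove this trial, and let $Z_K$ be the integral of the value over the sets that $K$ enters. **If** $3Z_K\ge w(K,t)$, buy $K$.
> 3. Settle at cap $\infty$, and **return** $F$ together with the arborescence.

Figure 1: The rounding algorithm

**Proof of Theorem 1:** Consider a trial of $K$, and ignore for now any points it creates. Before the trial, the sets entered by $K$ contribute $(1-x_K)Z_K$ to $Z$. If $K$ is not bought, $3Z$ increases by $3x_KZ_K\le x_Kw(K,t)$. If $K$ is bought, these sets are deleted, and $3Z$ decreases by at least $(1-x_K)w(K,t)$. In both cases, $3Z$ plus the total price paid increases by at most $x_Kw(K,t)$.

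Let $N$ be the total value of all points at the moments of their creation. At the end of the algorithm,
$$3Z+\sum_{\text{purchases}}w(K,t)\le\sum_{\text{trials}}x_Kw(K,t)+3N.\tag{2}$$
We bound $N$ in two parts.

*Points created by a purchase in stage $t$.* By Lemma 4 these lie on a chain, so they have distinct heights in $(0,\theta_t]$. Suppose $2^{t+j+1}<\tau\le2^{t+j+2}$, where $0\le j<\lambda$. A component that is big at height $\tau$ has class at least $t+j$, so at least $j$ of its trials remain. A point of this height therefore has value at most $q^j$. The purchase creates value at most
$$2^{t+1}+\sum_{j\ge0}2^{t+j+1}q^j\le12\cdot2^t.$$

*Points created by raising the cap.* In the first stage all trials remain. At the start of a later stage $t$, the sets without pointers have height $\theta_{t-1}$, and every new cycle contains one of them. So all new points have height above $\theta_{t-1}$. A component that is big at such a point has class at least $t+\lambda-1$, so all its trials remain. In either case the value is at most $q^\lambda$. At the points created in step 3 no component is big, so their value is zero.

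The measure of the points of this second kind is at most the final $Y$ plus the measure of all deleted points. A purchase of $K$ deletes two types of sets. Those that contain a head but not the tail have total weight at most $m(K)$, by (a). Those that contain the tail form a chain, of weight at most $\theta_t$. Since $q^\lambda\theta_t\le2\cdot2^t$, we obtain
$$3N\le3q^\lambda Y+\sum_{\text{purchases}}\big(3q^\lambda m(K)+42\cdot2^t\big)\le\frac Y2+\sum_{\text{purchases}}\big(w(K,t)-c(K)\big).$$

At the end no trials remain, so $Z$ is the measure of the heavy points. Lemma 5 and (2) now give
$$Y+c(F)\le3L/\epsilon+\sum_{\text{trials}}x_Kw(K,t).$$
Over the trials of a component of class $j$, we have $\sum2^t<2^{j+1}<4c(K)$. Hence the last sum is at most $(\lambda+168)L+\lambda\kappa M$, as required.

There are polynomially many stages and trials. All weights are multiples of a fixed rational of polynomial length, and are bounded by the largest arc cost. The heavy points of each set form an interval. So $Z_K$ can be computed exactly in polynomial time. ■

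**Theorem 2** *For $\alpha\ge3$, Directed Steiner tree in $\alpha$-asymmetric graphs has a deterministic $(\ln\alpha+O(\sqrt{\ln\alpha}))$-approximation running in time $k^{2^{O(\alpha\log\alpha)}}n^{O(1)}$.*

**Proof:** Put $i=\lceil(1+\alpha)\ln\alpha\rceil$. For every tail and every set of at most $2^i$ heads, compute a cheapest component by dynamic programming [10]. Find a cheapest fractional solution on this list. Lemma 2 gives $L\le(1+1/\ln\alpha)OPT$, and Lemma 1 gives $M\le(1+\alpha)L$. Apply Theorem 1 with
$$\epsilon=\frac1{16+\lceil\sqrt{\ln\alpha}\rceil},\qquad\lambda=\left\lceil\frac{\ln\alpha+\ln\ln\alpha}{1-\epsilon}\right\rceil.$$
Then $\lambda+3/\epsilon=\ln\alpha+O(\sqrt{\ln\alpha})$, and the term involving $M$ is $O(L)$. ■

**Theorem 3** *For every sufficiently large fixed $\alpha$, it is NP-hard to approximate Directed Steiner tree in $\alpha$-asymmetric graphs within $\ln\alpha-O(\ln\ln\alpha)$.*

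**Proof:** Trevisan [24] showed that Set cover with sets of size at most $B$ is NP-hard to approximate within $\ln B-O(\ln\ln B)$. Assume that $\alpha$ is an integer and take $B=\lfloor\alpha/\ln\alpha\rfloor$. Make the $k$ elements terminals. Join $r$ to a vertex for each set, at cost $1$ in both directions. Join each set to its elements at cost $1/\alpha$, with reverse cost $1$.

The sets used by an arborescence form a cover, and its cost is their number plus $k/\alpha$. Conversely, every cover gives an arborescence of this cost. A cover has at least $k/B$ sets, so the added term changes approximation ratios by a factor of at most $1+1/\ln\alpha$. ■

**Remark 1** *The running time in Theorem 2 cannot be bounded by a single polynomial for all $\alpha$ unless $FPT=W[1]$. Adding reverse arcs of cost $n^2$ makes any unit cost digraph $n^2$-asymmetric. We would obtain an $O(\log n)$-approximation for such digraphs, contrary to [16].*

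A weaker improvement over $O(\alpha)$ is possible with an exponent that does not depend on $\alpha$.

**Theorem 4** *For every integer $2\le i\le\sqrt\alpha$, Directed Steiner tree in $\alpha$-asymmetric graphs has a randomized $O(\alpha\log i/i)$-approximation running in time $n^{O(i)}$.*

**Proof:** We build an auxiliary network that contains $R$. For each $u\in R$ and each vertex $v$, add the tree $T_{uv}$ of all walks from $v$ with at most $i$ arcs. A tree arc costs as much as the step that it appends. Attach $T_{uv}$ to $u$ by an entry arc of cost $c(u,v)$. Join each walk that ends at a terminal to that terminal by a free arc of unlimited capacity.

Choose capacities $z\in[0,1]$ on the entry and tree arcs that support a unit flow from $r$ to each terminal separately. Minimize $A+(\alpha/i)B$, where $A$ and $B$ are the costs of the entry and tree capacities. By Lemma 2 the minimum is at most $3\alpha\,OPT/i$. Hence $A\le3\alpha\,OPT/i$ and $B\le3\,OPT$. We may assume that capacities do not increase down $T_{uv}$, starting from the entry capacity $z_{uv}$, and we discard arcs of capacity zero.

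A random component for $(u,v)$ consists of the entry arc and the union of $i+1$ independent samples from Lemma 3. Its heads are the terminals other than $u$ that it reaches, and it is dropped if there are none. Draw $64k$ such components independently for each $(u,v)$, and give each the value $x_K=z_{uv}/(16k)$.

Fix a cut $S$. Take the flow to one of its terminals, and stop each flow path at its first vertex in $S$. This gives flows $\phi_{uv}\le z_{uv}$ through trees with $u\notin S$, of total value $1$. A random component for such a pair $(u,v)$ enters $S$ with probability at least $1-e^{-\phi_{uv}/z_{uv}}\ge\phi_{uv}/(2z_{uv})$.

The $x$-value entering $S$ thus has mean at least $2$, and is a sum of independent terms in $[0,1/(16k)]$. By the Chernoff bound it is below $1$ with probability at most $e^{-4k}$. So $x$ is a fractional solution except with probability at most $2^ke^{-4k}$.

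We have $E[L]\le4(A+(i+1)B)=O(\alpha/i)OPT$. The traversal in Lemma 1 need not return along the entry arc, so $E[M]\le4(A+(1+\alpha)(i+1)B)=O(\alpha i)OPT$. Apply Markov's inequality, and then Theorem 1 with $\epsilon=1/16$ and $\lambda=\lceil4\ln i\rceil$. ■

## 4 Directed Generalized Steiner Network Problem

A *junction tree* is a subgraph in which some of the pairs are connected through one common vertex. Its *density* is its cost divided by the number of these pairs. Junction trees generalize the bunches of [6], and there is always one of density $O(\sqrt k)\,OPT/k$ [7].

Our bound rests on a dichotomy. If terminals reach, or are reached from, large parts of the optimal solution, then a few hubs serve many pairs. We can afford to link these hubs in both directions. Otherwise the optimal solution already contains a cheap junction tree.

**Lemma 6** *Every $\alpha$-asymmetric instance has a junction tree of density $O(\sqrt\alpha\log^{3/2}k)\,OPT/k$.*

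**Proof:** Fix a simple path for each pair in an optimal solution. If one of them costs at most $OPT/k$, we are done. Otherwise, for some $\ell$, at least $k/\lceil\log_2k\rceil$ of the paths have cost in $(\ell/2,\ell]$. Keep only these.

Call two paths adjacent if they share a vertex, and grow balls in this graph as in [3]. Around any path, take the least radius $\rho$ such that the ball of radius $\rho+1$ is at most twice as large as the ball of radius $\rho$. Then $\rho\le\log_2k$. Make the smaller ball a cluster, remove the larger ball, and repeat.

The clusters contain at least half of the kept paths, and different clusters are vertex disjoint. So some cluster has $p$ paths whose union $H$ has cost $C$ with
$$C/p=O(\log k)\,OPT/k.$$
Fix a vertex $z$ on its central path. Any vertex of $H$ can be joined to $z$ in both directions at cost at most $(1+\alpha)(1+\log_2k)\ell\le2\sigma^2\ell$, where $\sigma=\sqrt{\alpha(1+\log_2k)}$. It suffices to find a junction tree of density $O(\sigma C/p)$.

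Call a source *rich* if the arcs that it reaches in $H$ cost at least $\sigma\ell$. Call a sink *rich* if the arcs that reach it in $H$ cost at least $\sigma\ell$.

Suppose that at least $p/3$ pairs of the cluster have two rich ends. Then $C\ge\sigma\ell$. Sample $\lceil2C/(\sigma\ell)\rceil\le3C/(\sigma\ell)$ arcs of $H$ independently, with probability proportional to cost, and call their tails hubs. A rich source reaches no hub with probability at most $e^{-2}$, and the same bound holds for a rich sink being reached from none. Hence some sample serves both ends of at least $p/6$ pairs. Join each hub to $z$ in both directions. Together with $H$, this gives a junction tree of cost at most $(1+6\sigma)C$.

Otherwise, by symmetry, at least $p/3$ pairs have a source that is not rich. Let $H'$ be the union of their paths, and let $p(e)$ count those paths that use the arc $e$. Let $out(e)$ be the cost of the arcs reachable from $e$ in $H'$, and $in(e)$ the cost of the arcs that reach $e$, both including $e$. Then $out(e)<\sigma\ell$. Counting ordered pairs of arcs in two ways gives
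$$\sum_ec(e)\,in(e)=\sum_ec(e)\,out(e)\le\sigma\ell C.$$
Also $\sum_ec(e)p(e)\ge p\ell/6$. So some $e$ satisfies $(in(e)+out(e))/p(e)\le12\sigma C/p$. The arcs counted in $in(e)$ and $out(e)$ form the required junction tree. ■

**Lemma 7 (Chekuri et al. [7])** *For each integer $i\ge1$, a randomized algorithm finds in time $n^{O(i)}$ a junction tree whose density is $O(i^2k^{1/i}\log^2k)$ times the minimum.*

**Proof:** We recall the argument to make the dependence on $i$ explicit. Try every junction vertex. In the closure, an arborescence with $k$ terminals can be replaced by an $i$-level one at a loss of $O(ik^{1/i})$ [17]. Apply this to both halves of the best junction tree.

Form the two trees of walks with at most $i$ arcs into and out of the junction. Find cheapest capacities that, for each $j$ separately, carry flow $f_j$ from $s_j$ in the first tree and to $t_j$ in the second, where the variables $f_j\ge0$ sum to $1$. Their cost is at most the best $i$-level density. For some $f>0$, there are $\Omega(1/(f\log k))$ pairs with $f_j\ge f$. Divide the capacities by $f$ and truncate them at $1$. By Lemma 3, $O(i\log k)$ samples connect all these pairs with constant probability. ■

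**Theorem 5** *For all $\alpha\ge1$ and integers $i\ge1$, the generalized problem in $\alpha$-asymmetric graphs has a randomized $O(\sqrt\alpha\,i^2k^{1/i}\log^{9/2}k)$-approximation running in time $n^{O(i)}$.*

**Proof:** Repeatedly buy the junction tree of Lemma 7 for the remaining pairs. By Lemma 6, when $k'$ pairs remain we pay $O(\sqrt\alpha\,i^2k^{1/i}\log^{7/2}k)\,OPT/k'$ per pair connected. Summing the harmonic series gives the bound. ■

Constant $i$ gives ratio $O(\sqrt\alpha\,k^\epsilon)$, and $i=\lceil\log k\rceil$ gives ratio $\sqrt\alpha\log^{O(1)}k$. We next show that the square root is necessary.

**Theorem 6** *There is a constant $c_0>0$ such that, for every sufficiently large fixed $\alpha$, the generalized problem in $\alpha$-asymmetric graphs has no polynomial time $c_0\sqrt{\alpha/\log\alpha}$-approximation unless $NP\subseteq BPP$. Moreover, for fixed $\eta>0$, no quasi-polynomial time algorithm has ratio $\alpha^{1/2-\eta}\log^{O(1)}k$ for all $\alpha$, unless NP has randomized quasi-polynomial time algorithms.*

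We start from the Label cover reduction of Dodis and Khanna [9], and lower the degree by sampling as in [18, 19]. In that reduction, reversing a single cheap arc can help very many pairs. We prevent this by merging paths through binary trees whose arcs grow more expensive towards the root.

**Proof:** The PCP theorem and parallel repetition [12, 22] give a constant $0<\gamma\le1$ with the following property. For each $t$, a formula of length $\nu$ can be mapped in time $\nu^{O(t)}$ to a simple biregular bipartite graph $(U,W,E)$, with a relation on each edge over an alphabet $\Sigma$ of size $7^t$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\beta=|\Sigma|^{-\gamma}$. We may assume $|U|=|W|=N$, by copying vertices and joining all copies of adjacent vertices.

Let $\Delta=2^g$ be the largest power of two with $g\Delta^2\le\alpha$, and put $d=\Delta/16$. Choose $t=O(\log\alpha)$ so that $\beta\le(16d^2)^{-2}$. Sample $\mu=dN$ edges uniformly and independently. Discard each sample that has an endpoint lying on at least $\Delta$ other samples. By Markov's inequality, a sample is discarded with probability at most $1/8$. So with probability at least $3/4$, at least $\mu/2$ samples remain. Each vertex lies on at most $\Delta$ of them.

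Construct a digraph as follows.

- For each vertex $v$ and label $a$, add a *label arc* from $(v,a)^-$ to $(v,a)^+$ of cost $\Delta$.
- For each $w\in W$ and label $b$, add a complete binary tree with $\Delta$ leaves, directed towards its root $(w,b)^-$. The arc leaving a node with $j$ leaves in its subtree costs $j/g$, so the tree costs $\Delta$. Assign distinct leaves to the remaining samples at $w$.
- For each remaining sample $e=uw$, add a pair $(s_e,t_e)$. For all labels $a,b$, add unit cost arcs from $s_e$ to $(u,a)^-$ and from $(w,b)^+$ to $t_e$. If $(a,b)$ satisfies $e$, add a unit cost *middle arc* from $(u,a)^+$ to the leaf of $e$ in the tree of $(w,b)$.
- Add the reverse of each arc above, at $\alpha$ times its cost.

A satisfying labeling gives a solution of cost at most $3N\Delta+3\mu\le64\mu$.

Now suppose that the formula is unsatisfiable and at least $\mu/2$ samples remain. Put $\delta=\min\{1/72,\gamma/16\}$, and suppose that some solution costs at most $\delta\Delta\mu$. Fix a path in it for each pair. Call a reverse arc *inner* if neither of its ends is a source or a sink.

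Consider the path for $e=uw$ before its first inner arc. It can move among the sources at $u$ and the vertices $(u,a)^-$, and then cross one label arc of $u$. It can then take a middle arc of some sample $uw'$, climb a tree, and cross a label arc of $w'$. After that it can only move among the vertices $(w',b)^+$ and the sinks at $w'$. This limits the number of pairs for which a given arc is the first inner arc:

| Reversed arc | Cost of the reverse | Pairs, at most |
|---|---|---|
| label arc in $U$ | $\alpha\Delta$ | $\Delta$ |
| middle arc | $\alpha$ | $\Delta$ |
| tree arc of cost $j/g$ | $\alpha j/g$ | $2j\Delta$ |
| label arc in $W$ | $\alpha\Delta$ | $\Delta^2$ |

In each row the cost is at least $\Delta/2$ per pair. Hence at most $2\delta\mu$ pairs use an inner arc. The path of every other pair uses label arcs $(u,a)$ and $(w,b)$ such that $(a,b)$ satisfies its edge.

The label arcs in the solution give each vertex a list of labels, and the lists have total size at most $\delta\mu$. At most $\delta N$ vertices have more than $d$ labels, and they lie on at most $16\delta\mu$ remaining samples. Call an edge *good* if both its lists have size at most $d$ and some labels from these lists satisfy it. At least $\mu/2-18\delta\mu\ge\mu/4$ samples are good.

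For lists fixed in advance, at most a fraction $d^2\beta$ of $E$ is good, as we see by choosing a random label from each list. The probability of $\mu/4$ good samples is therefore at most $2^\mu(d^2\beta)^{\mu/4}\le\beta^{\mu/8}$. For large $d$, the number of possible systems of lists is at most
$$\left(\frac{6N|\Sigma|}{\delta\mu}\right)^{\delta\mu}\le|\Sigma|^{\delta\mu}\le\beta^{-\mu/16}.$$
By the union bound, $OPT>\delta\Delta\mu$ with probability at least $3/4-\beta^{\mu/16}\ge2/3$.

The gap is $\delta\Delta/64=\Omega(\sqrt{\alpha/\log\alpha})$. For fixed $\alpha$ the reduction takes polynomial time, which proves the first claim. For the second, take $\alpha=\nu$. The instance then has size $\nu^{O(\log\nu)}$, so $\log k=O(\log^2\alpha)$, and the stated ratio is smaller than the gap. ■

## 5 Related Problems

**Strongly connected Steiner subgraphs:** Here the terminals must all reach one another. As in [6], take the union of a tree out of one terminal and a tree into it. Reversing all arcs preserves $\alpha$-asymmetry. So for fixed $\alpha\ge3$, Theorem 2 gives ratio $2\ln\alpha+O(\sqrt{\ln\alpha})$ in polynomial time.

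**Node and edge weights:** Consider undirected Steiner tree where each node weighs at most $B$ times the cost of any incident edge. Add the weight of each node to the cost of every arc entering it. The resulting digraph is $(1+B)$-asymmetric. For fixed $B\ge2$ we obtain ratio $\ln B+O(\sqrt{\ln B})$ in polynomial time.

## 6 Conclusions

For fixed asymmetry, Theorems 2 and 3 determine the approximability of Directed Steiner tree up to lower order terms. We do not know how fast the exponent of the running time must grow with $\alpha$ for a logarithmic ratio.

For the generalized problem, Theorems 5 and 6 identify the exponent $1/2$ when quasi-polynomial time and factors polylogarithmic in $k$ are allowed. If the ratio must be independent of $k$, it lies between $\Omega(\sqrt{\alpha/\log\alpha})$ and $O(\alpha)$. Closing this gap is the main problem left open.
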